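\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mE}{\mathrm{E}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Double Robustness on a Network:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main identification theorem of Liu, Zhang and Tchetgen Tchetgen (2025), which asserts that a network augmented inverse propensity weighted (AIPW) function is doubly robust for the mean outcome under a neighborhood intervention. The outcome regression in that function takes the other units' outcomes as arguments. The original proof evaluates it at their potential outcomes, and the proposed estimator evaluates it at their observed outcomes. For the first reading, we prove the theorem in a few lines under its original hypotheses, using one identity and no auxiliary lemma. For the second reading, which is the literal one, the theorem is false. The same argument gives the exact bias, and the bias is nonzero in a two-unit randomized experiment with both models correct. We also show that no other function of the observed data has the stated property, and that an observable doubly robust moment is recovered from binary or linear auto-regressions for all units.
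\end{abstract}

\section{Introduction}\label{sec:intro}

On a network, the outcomes of a unit's neighbors play two roles: (i) they help to predict the unit's own outcome, and (ii) they respond to treatment. The first role makes them attractive regressors. The second means that their distribution under an intervention generally differs from their distribution in the data. \citet{LZT}, henceforth LZT, place such a regression inside an AIPW function. Their Theorem 2.1, on which their local and global identification results rest, states that this function is unbiased for an expected potential outcome whenever the propensity model or the outcome model is correct.

In this paper, we compute the mean of that function directly. Its error is the sum of two terms. The first is a weight error times a residual, and it has mean zero if either model is correct. The second is the change in the regression when the other units' potential outcomes are replaced by their observed outcomes. If the regression is evaluated at potential outcomes, as in the proof of LZT, the second term is absent and the theorem follows at once, for every network and every neighborhood radius.

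If the regression is evaluated at observed outcomes, as in the displayed statement and in the estimator of LZT, the second term remains. We do not prove the theorem in that form, because it is false. We give counterexamples, a necessary and sufficient condition for the identity to hold, and an observable replacement.

\textbf{Related Literature.} AIPW estimation goes back to \citet{RRZ}. Writing its error as a weight error times a residual is the standard argument for independent data \citep{LD,Tsiatis}, and product-form biases are studied in general by \citet{RSR}. We borrow that device. Our contribution is to apply it to the whole vector of potential outcomes, which shortens the network proof and isolates the omitted term. The danger of adjusting for variables affected by treatment is also classical \citep{Rosenbaum}.

The closest work is LZT itself. We know of no other proof of their theorem and no earlier report of its failure. The doubly robust network estimators of \citet{LL} and \citet{LiLiu} do not regress on contemporaneous outcomes, so the issue does not arise for them. Our Gaussian example is an auto-model in the sense of \citet{Besag}, and it uses the known fact that peer effects carry treatment beyond any fixed neighborhood \citep{Leung}. Our replacement moment combines ordinary AIPW with the auto-g-computation of \citet{autog}.

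Section~\ref{sec:setup} states the theorem and the counterexample. Section~\ref{sec:markov} recalls the Markov assumptions, Section~\ref{sec:results} draws the consequences for identification, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.\footnote{Numbered references to LZT follow the version in which the Markov properties form Assumption 3.1.}

\section{Setup}\label{sec:setup}

A known undirected network connects $n$ units. Unit $j$ has covariates $L_j$, a binary treatment $A_j$, a real outcome $Y_j$, and potential outcomes $Y_j(\ba)$ for $\ba\in\{0,1\}^n$. Bold letters collect these variables over units. We work under the three assumptions of LZT.

\begin{assumption}[Consistency]\label{ass:cons}
$\bY=\bY(\bA)$ almost surely.
\end{assumption}

\begin{assumption}[Ignorability]\label{ass:ign}
$\bA\indep\bY(\ba)\mid\bL$ for each $\ba$.
\end{assumption}

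\begin{assumption}[Positivity]\label{ass:pos}
For some $\sigma>0$ and each $\ba$, $\mP(\bA=\ba\mid\bL)>\sigma$ almost surely.
\end{assumption}

Fix a unit $i$, an assignment $\ba$ and a radius $K\ge1$. Let $\cN_i$ be the set of units at distance at most $K$ from $i$. A minus sign in a subscript denotes a complement. Put
\[
D=1\{\bA_{\cN_i}=\ba_{\cN_i}\},\qquad X=(\bA_{-\cN_i},\bL),\qquad \bY^*=\bY(\ba_{\cN_i},\bA_{-\cN_i}).
\]
The target is $\psi_i=\mE[Y_i^*]$. The network propensity score and outcome regression are
\[
\pi(x)=\mP(D=1\mid X=x),\qquad
\beta(\by_{-i},x)=\mE[Y_i\mid\bY_{-i}=\by_{-i},\,D=1,\,X=x].
\]
Assumption~\ref{ass:pos} gives $\pi(X)>\sigma$. Let $p>0$ and $b$ be arbitrary measurable working models for $\pi$ and $\beta$. The two readings of the network AIPW function are
\begin{align*}
W^*&=\frac{D\,(Y_i-B^*)}{p(X)}+B^*, & B^*&=b(\bY^*_{-i},X),\\
W&=\frac{D\,(Y_i-B)}{p(X)}+B, & B&=b(\bY_{-i},X).
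\end{align*}
As is implicit in LZT, the expectations involved are taken to exist: $Y_i^*$, $B^*$ and $W^*$ are integrable, and so is $B$ in statements about $W$.

\begin{theorem}[Double Robustness and Exact Bias]\label{thm:main}
Suppose Assumptions~\ref{ass:cons}--\ref{ass:pos} hold, and let $r(X)=\mE[Y_i-B\mid D=1,X]$. Then
\begin{equation}\label{eq:product}
\mE[W^*]-\psi_i=\mE\left[\left(\frac{\pi(X)}{p(X)}-1\right)r(X)\right].
\end{equation}
If either $p=\pi$ or $b=\beta$, then
\begin{equation}\label{eq:dr}
\mE[W^*]=\psi_i\qquad\text{and}\qquad \mE[W]=\psi_i+\mE[B-B^*].
\end{equation}
\end{theorem}

The first equality in \eqref{eq:dr} is Theorem 2.1 of LZT under the potential-outcome reading, with both branches of double robustness and no added hypothesis. Since $B^*$ is generally unobserved when $D=0$, it does not by itself supply an estimator. The second equality shows that the observed-outcome reading holds if and only if $\mE[B]=\mE[B^*]$. This is the case when $b$ ignores $\by_{-i}$, but it can fail even without confounding, interference or misspecification.

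\begin{proposition}[Counterexample]\label{prop:counter}
Take two adjacent units with constant covariates and $Y_j(\ba)=a_j+\varepsilon_j$. Let $(\varepsilon_1,\varepsilon_2)$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $A_1,A_2$ be fair coins, independent of each other and of the errors. Assumptions~\ref{ass:cons}--\ref{ass:pos} hold. For $i=1$, $\ba=(1,1)$, $p=\pi$ and $b=\beta$,
\[
\psi_1=1,\qquad \mE[W]=1-\rho/2 .
\]
\end{proposition}

\begin{remark}
The proof in Appendix D.1 of LZT splits the moment into three expectations and evaluates them separately under each model. It relies on their Lemma D.1, which gives a conditional independence and then transfers the conditional law of $Y_i$ given $\bY_{-i}$ to potential outcomes. Our proof derives the conditional independence in one step and conditions a single residual on $(\bA,\bL)$. It needs no transfer of laws given $\bY_{-i}$, and both branches are read off \eqref{eq:product}. In each case of the original proof, the unweighted term $\mE[B]$, there called $\mathcal D_1$, is equated with $\mE[B^*]$. Consistency guarantees $B=B^*$ only on $\{D=1\}$, so what that proof computes is $\mE[W^*]$.
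\end{remark}

With independent data, a known propensity score protects against any outcome model. The next result says exactly when $W$ offers the same protection.

\begin{proposition}\label{prop:iff}
Suppose Assumptions~\ref{ass:cons}--\ref{ass:pos} hold and $p=\pi$. Then $\mE[W]=\psi_i$ for every bounded $b$ if and only if $\bY_{-i}\indep D\mid X$.
\end{proposition}

\section{The Markov Properties and a Gaussian Auto-model}\label{sec:markov}

LZT localize their nuisance functions through two Markov properties. We state them in a form that implies their Assumption 3.1, so that our counterexample applies to their formulation.

\begin{assumption}[Markov Properties]\label{ass:markov}
For every unit $j$:
\begin{enumerate}
\item[(i)] the law of $Y_j$ given $(\bY_{-j},\bA,\bL)$ depends only on the variables of $j$ and its neighbors;
\item[(ii)] for each $\ell\ge0$, the law of the treatments within distance $\ell$ of $j$, given $\bL$ and the other treatments, depends only on variables within distance $\ell+1$ of $j$.
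\end{enumerate}
\end{assumption}

\begin{example}\label{ex:gauss}
Take any $d$-regular network with $d\ge1$, and let $G$ be its adjacency matrix divided by $d$. The matrix $G$ is symmetric with eigenvalues in $[-1,1]$, so
\[
S=(I-G/2)^{-1}=\sum_{k\ge0}2^{-k}G^k
\]
is positive definite. Let the covariates be constant and let $\bY(\ba)=S\ba+\varepsilon$ with $\varepsilon\sim N(0,S)$. Let the treatments be fair coins, independent of each other and of $\varepsilon$.
\end{example}

\section{Further Identification Results}\label{sec:results}

In this section, we first show that the Markov properties do not remove the bias. We then turn to global interventions and to observable moments.

\subsection{Identification under the Markov Properties}

\begin{proposition}\label{prop:gauss}
Example~\ref{ex:gauss} satisfies Assumptions~\ref{ass:cons}--\ref{ass:pos} and~\ref{ass:markov}. For $\ba=\one$, $p=\pi$, $b=\beta$, and every $i$ and $K\ge1$,
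\[
\mE[W]=\tfrac32,\qquad \tfrac74\le\psi_i\le 2,\qquad \mE[Y_i(\one)]=2 .
\]
Moreover, $\psi_i=2$ if and only if $\cN_i$ is the entire connected component of $i$.
\end{proposition}

Thus Propositions 4.2 and 4.3 of LZT, which localize $W$, also fail, and the bias survives averaging over units. To see the effect on estimation, let $d=1$, so that the network consists of $n/2$ independent pairs. Use the known propensity $1/4$ and consistent estimates of the coefficients of the linear regression $\beta$. The average of the fitted $W$'s is affine in these estimates, with coefficients that are averages over i.i.d.\ pairs. By the law of large numbers it tends in probability to $3/2$, although both causal targets equal $2$.\footnote{This need not conflict with the simulations of LZT. Their outcome model has coefficients $\theta_0,\dots,\theta_9$, while their table lists $\theta_1,\dots,\theta_{10}$. If the lists are matched in order, the coefficient on neighbors' outcomes is zero, so that $B=B^*$ for the true regression.} The central limit theorem of LZT (their Theorem 4.2) is centered at the network average of $\mE[W]$. We neither use nor reprove it; what fails is the causal interpretation of its center.

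\subsection{Global Interventions}

Theorem 4.1 of LZT replaces $\psi_i$ by $\mE[Y_i(\ba)]$ under either of two conditions. The first is restricted interference: $Y_i(\ba)=Y_i(\ba')$ almost surely whenever $\ba$ and $\ba'$ agree on $\cN_i$. Then $Y_i^*=Y_i(\ba)$ almost surely, so Theorem~\ref{thm:main} gives $\mE[W^*]=\mE[Y_i(\ba)]$ if either model is correct. Proposition~\ref{prop:counter} refutes the same claim for $W$.

The second condition is the outcome Markov property. This branch is false for both $W$ and $W^*$: on a cycle with $n\ge2K+2$ units, Theorem~\ref{thm:main} and Proposition~\ref{prop:gauss} give
\[
\mE[W]<\mE[W^*]=\psi_i<\mE[Y_i(\one)].
\]

\subsection{An Observable Doubly Robust Moment}

One might hope to keep the hypothesis ``$p=\pi$ or $b=\beta$'' and change only the formula for $W$. Once $p$ and $b$ are fixed, any such formula is a fixed function of the data, so the next result rules this out.

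\begin{proposition}[No Observable Moment under the Original Hypotheses]\label{prop:impossible}
Take two adjacent units with constant covariates, $i=1$ and $\ba=(1,1)$. No measurable function $\phi$ satisfies $\mE[\phi(\bY,\bA)]=\psi_1$ under every law that obeys Assumptions~\ref{ass:cons}--\ref{ass:pos} and has $\beta(y_2)=y_2$.
\end{proposition}

The outcome model must therefore also describe how the other units respond to the intervention. An auto-model for the whole network does so. Keeping $D$ and $X$ as defined for unit $i$, let $b_j$ be a working model for
\[
\beta_j(\by_{-j},x)=\mE[Y_j\mid\bY_{-j}=\by_{-j},\,D=1,\,X=x],\qquad j=1,\dots,n.
\]
We define the implied mean $m(x)$ of $Y_i$ in two settings.
\begin{enumerate}
\item[(a)] \emph{Binary outcomes.} Suppose $0<b_j<1$, and let $o_j=b_j/(1-b_j)$. With sums over $\by\in\{0,1\}^n$, set
\[
w(\by,x)=\prod_{j=1}^n o_j\big((y_1,\dots,y_{j-1},0,\dots,0),x\big)^{y_j},\qquad
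m(x)=\frac{\sum_{\by}y_i\,w(\by,x)}{\sum_{\by}w(\by,x)} .
\]
\item[(b)] \emph{Linear auto-regressions.} Suppose $\bY$ is integrable and $b_j=c_j(x)+\sum_{k}C_{jk}(x)y_k$, where $C(x)$ has zero diagonal and $I-C(x)$ is invertible. Set $m(x)=[(I-C(x))^{-1}c(x)]_i$.
\end{enumerate}

\begin{theorem}[Observable Double Robustness]\label{thm:repair}
Suppose Assumptions~\ref{ass:cons}--\ref{ass:pos} hold, together with the integrability convention of Section~\ref{sec:setup} for $b=m$. In setting (a) or (b),
\[
\mE\left[\frac{D\,(Y_i-m(X))}{p(X)}+m(X)\right]=\psi_i
\]
if either $p=\pi$ or $b_j=\beta_j$ for all $j$.
\end{theorem}

\begin{remark}
This moment has the form of Theorem C.1 of LZT, whose regression omits $\bY_{-i}$ and which our counterexamples do not affect. Here the regression is obtained from the auto-model, as in \citet{autog}, and the product in (a) is the expansion of \citet{Brook}. In general $m$ depends on the entire component of $i$, so limit theory for this moment requires a separate argument.
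\end{remark}

\section{Conclusion}\label{sec:conclusion}

A single factorization proves the double robustness of the network AIPW function evaluated at potential outcomes, and it gives the exact bias of the version evaluated at observed outcomes. The Markov properties do not remove that bias, but integrating the other units' outcomes out of the regression does. Inference for the resulting nonlocal estimator is a natural next question.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Mathematical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $R=Y_i^*-B^*$. On $\{D=1\}$, consistency gives $\bY=\bY^*$ and hence $B=B^*$. Therefore
\begin{equation}\label{eq:pointwise}
W^*=Y_i^*+\left(\frac{D}{p(X)}-1\right)R,\qquad W=W^*+B-B^* .
\end{equation}
On each event $\{\bA_{-\cN_i}=\mathbf c\}$ we have $\bY^*=\bY(\ba_{\cN_i},\mathbf c)$, whose law given $(\bA,\bL)$ depends only on $\bL$ by ignorability. As $R$ is a function of $(\bY^*,X)$, it follows that $\mE[R\mid\bA,\bL]$ is a function of $X$ alone. Since $\pi(X)>0$, this function equals $\mE[R\mid D=1,X]=r(X)$. Conditioning the product in \eqref{eq:pointwise} on $(\bA,\bL)$ replaces $R$ by $r(X)$, and then conditioning on $X$ replaces $D$ by $\pi(X)$. This proves \eqref{eq:product}.

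If $p=\pi$, the first factor in \eqref{eq:product} is zero. If $b=\beta$, the second is zero by iterated expectations. With the second identity in \eqref{eq:pointwise}, this gives \eqref{eq:dr}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
The assumptions hold by construction, with $\bY=\bY(\bA)$ and $\sigma=1/5$. Given $D=1$, the outcomes are bivariate normal with means $1$, variances $1$ and correlation $\rho$, so $\beta(y_2)=1+\rho(y_2-1)$. As $\pi=1/4$,
\[
W=4A_1A_2(\varepsilon_1-\rho\varepsilon_2)+1+\rho(A_2+\varepsilon_2-1).
\]
Its mean is $1-\rho/2$, whereas $\psi_1=\mE[1+\varepsilon_1]=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iff}}
\begin{proof}
Theorem~\ref{thm:main} with $b=0$ gives $\mE[DY_i/\pi(X)]=\psi_i$. Hence, for bounded $b$,
\[
\mE[W]-\psi_i=\mE\big[(1-D/\pi(X))\,b(\bY_{-i},X)\big].
\]
This vanishes for all bounded $b$ if and only if $\mP(D=1\mid\bY_{-i},X)=\pi(X)$, which is the stated independence.
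\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
\begin{proof}
Assumptions~\ref{ass:cons}--\ref{ass:pos} and~\ref{ass:markov}(ii) hold by construction. The density of $\bY$ given $\bA$ is proportional to $\exp\{\by'\bA-\by'(I-G/2)\by/2\}$, so
\[
Y_j\mid\bY_{-j},\bA\ \sim\ N\big(A_j+(G\bY)_j/2,\ 1\big).
\]
This proves Assumption~\ref{ass:markov}(i) and shows that $B=1+(G\bY)_i/2$.

The rows of $G$ sum to $1$ and those of $S$ sum to $2$. Thus $\mE[Y_i(\one)]=2$, and $\mE[Y_j]=1$ for every $j$. The weighted residual in $W$ has mean zero because $b=\beta$, so $\mE[W]=\mE[B]=3/2$. Finally,
\[
\psi_i=\sum_{j\in\cN_i}S_{ij}+\frac12\sum_{j\notin\cN_i}S_{ij}=2-\frac12\sum_{j\notin\cN_i}S_{ij}.
\]
For $j\notin\cN_i$ and $k\le K$ we have $(G^k)_{ij}=0$. The last sum therefore lies between $0$ and $\sum_{k>K}2^{-k}\le1/2$. It is zero exactly when no path joins $i$ to a unit outside $\cN_i$.
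\end{proof}

\subsection{Proof of Proposition~\ref{prop:impossible}}
\begin{proof}
Consider four laws, indexed by $t\in\{0,1\}$ and $q\in\{1/4,1/2\}$. Give the assignment $(1,1)$ probability $q$ and each other assignment probability $(1-q)/3$. Let $\varepsilon_1,\varepsilon_2$ be standard normal, independent of each other and of $\bA$, and set
\[
Y_2(\ba)=t\,a_1a_2+\varepsilon_2,\qquad Y_1(\ba)=Y_2(\ba)+\varepsilon_1 .
\]
Each law satisfies the assumptions, with $\beta(y_2)=y_2$ and $\psi_1=t$. Suppose $\phi$ is unbiased under all four. The mean $u_t=\mE[\phi\mid D=1]$ does not depend on $q$, and $v=\mE[\phi\mid D=0]$ depends on neither $q$ nor $t$. The equation $qu_t+(1-q)v=t$ at two values of $q$ forces $v=t$. This cannot hold for both values of $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}
\begin{proof}
Apply \eqref{eq:product} with $b(\by_{-i},x)=m(x)$. Then $W^*$ is the function in the statement, and $r(X)=\mE[Y_i\mid D=1,X]-m(X)$. The case $p=\pi$ is immediate. It remains to show that $r=0$ when $b_j=\beta_j$ for all $j$. Fix $x$ outside a null set.

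In setting (a), let $f$ be the mass function of $\bY$ given $D=1$ and $X=x$. Since $0<b_j<1$, the support of $f$ is closed under changing one coordinate, so $f>0$ everywhere. The $j$th factor of $w(\by,x)$ equals
\[
\frac{f(y_1,\dots,y_{j-1},y_j,0,\dots,0)}{f(y_1,\dots,y_{j-1},0,0,\dots,0)} .
\]
The product telescopes to $f(\by)/f(\mathbf 0)$, and so $m(x)=\sum_{\by}y_if(\by)$.

In setting (b), let $M=\mE[\bY\mid D=1,X=x]$. Iterated expectations give $M=c(x)+C(x)M$, and so $M_i=m(x)$.
\end{proof}

\end{document}
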